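\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\TV}{\operatorname{TV}}

\title{From Few Labels to Confidence Regions:\\ When Conformal Intervals Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal interval with miscoverage $\alpha$ misses the conditional median with probability at most $2\alpha$. Confidence regions built from such intervals either pay this factor two or assume it away, and they do not shrink. We determine when these losses are necessary in a $d$-dimensional linear model with arbitrary design, arbitrary median-zero noise, a black-box predictor, $n$ labels and $m\gg d$ unlabelled inputs. At Gaussian noise, the shortest valid interval for the noise-free output is asymptotically the conformal interval at level $\alpha/2$ if $n\ll\sqrt d$. It is the conformal interval at level $\alpha$ if $\sqrt{d\log d}\ll n\ll d$, and its length vanishes if $n\gg d$. The middle regime rests on a finite-sample audit that applies to any black-box interval. If the noise is assumed symmetric, regions for the parameter already shrink with $n\gg\sqrt{d\log d}$ labels, and we find their minimax radius over all designs up to logarithms. For power-law noise, the exponent $1/2$ is attainable if and only if the tail index is at least $2$. The obstruction for heavier tails is the non-rigidity of Hadamard matrices.
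\end{abstract}

\section{Introduction}

Before relying on a predictor, one would like to know how far it is from the mechanism that generates the data. Often the predictor is already trained and inputs are plentiful, but trustworthy labels are scarce. Exact methods based on signs of residuals \citep{sps,coudin,rii} tolerate heteroskedastic noise of unknown shape, yet they need at least as many labels as parameters to return a bounded region.

Conformal Confidence Regions (\texttt{CCR}), introduced by Guille-Escuret and Ndiaye \citep{ccr}, escape this requirement. They calibrate a conformal interval on a few labels, and keep the parameters whose outputs fall in the interval at most of the unlabelled inputs. That work leaves two difficulties. First, a conformal interval at level $\alpha$ is only guaranteed to cover the noise-free output at level $2\alpha$. The authors observe no such loss empirically and postulate its absence \citep[Assumption 2.4]{ccr}. Second, the regions remain as wide as the noise, however good the predictor is. This raises the question:

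\medskip
\qquad\emph{How many labels does it take to do better than conformal prediction?}

\paragraph{Background}
We consider i.i.d.\ pairs from the model
\begin{equation}\label{eq:model}
Y=f_{\theta_\star}(X)+\xi,\qquad f_\theta(x)=\theta^\top x,\qquad X\sim\mu,
\end{equation}
and write $f_\star=f_{\theta_\star}$. The design $\mu$ is an arbitrary unknown distribution on $\R^d$, and the law of $\xi$ may depend on $X$. The data $\mathcal D$ consist of $n$ labelled pairs and $m$ further inputs. We are also given a predictor $\hat f$, possibly non-linear, built independently of $\mathcal D$ and treated as fixed. An interval procedure $\Gamma$ or a region $\Theta\subset\R^d$ is \emph{valid} under a noise assumption if
\[
\P\big(f_\star(X)\in\Gamma(X)\big)\ge1-\alpha,\qquad\text{respectively}\qquad \P(\theta_\star\in\Theta)\ge1-\beta,
\]
for every $\hat f$ and every model \eqref{eq:model} satisfying that assumption. Here $X$ is a fresh input. Throughout, $\alpha\in(0,1/2)$ and $\beta\in(0,1/4]$ are fixed.

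\paragraph{Contributions}
\begin{enumerate}
\item We find the optimal length of a valid interval at Gaussian noise, with its exact constant (Theorem~\ref{thm:stairs}). The proved guarantee of \citep{ccr} and their postulated one are both optimal, in two different ranges of $n$.
\item We give a finite-sample audit that replaces the postulate. It needs only median-zero noise, and removes the factor two with about $\sqrt d$ labels for every design (Theorem~\ref{thm:audit}).
\item Under symmetric noise, we construct regions that shrink with far fewer labels than parameters. Their squared radius at Gaussian noise is $\sqrt d/n+d/(n+m)$ up to logarithms, which is minimax (Theorems~\ref{thm:region} and~\ref{thm:minimax}).
\item We show that tail index $2$ is the exact boundary of the $\sqrt d$ law. Cauchy, Voigt and slash noise require polynomially more labels (Theorem~\ref{thm:tails}).
\end{enumerate}
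The proofs are in Appendix~\ref{app:proofs}.

\section{Optimal Confidence Sets for Noise-free Outputs}

We compare two noise assumptions. The first is that of \citep{ccr}, with their parameter $b=1/2$. The second is that of Sign-Perturbed Sums \citep{sps}, and holds in all the experiments of \citep{ccr}.

\begin{assumption}[M]
$\P(\xi\ge0\mid X)\ge1/2$ and $\P(\xi\le0\mid X)\ge1/2$.
\end{assumption}

\begin{assumption}[S]
Given $X$, the variables $\xi$ and $-\xi$ have the same law.
\end{assumption}

We measure efficiency where one would most hope for a small set. For a symmetric law $P_0$, the \emph{$P_0$-benchmark} consists of all instances with arbitrary $\mu$ and $\theta_\star$, noise $\xi\sim P_0$ independent of $X$, and $\hat f=f_\star$. A valid procedure cannot take for granted that it faces such an instance.

Let $n,m$ depend on $d\to\infty$. Call $w$ \emph{attainable} if some valid procedures satisfy
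\[
\P\big(\operatorname{length}\Gamma(X)>2w\big)\to0\quad\text{uniformly over the $\mathcal N(0,1)$-benchmark.}
\]
Let $w_{\rm M}$ and $w_{\rm S}$ be the infima of attainable values when validity is required under (M) and under (S). Define $q_\alpha$ by $\P(|G|>q_\alpha)=\alpha$, where $G\sim\mathcal N(0,1)$. This is the limiting half-width of the split conformal interval at level $\alpha$.

\begin{theorem}\label{thm:stairs}
Suppose $n\to\infty$.
\begin{enumerate}
\item[(i)] If $n\ll\sqrt d$ or $n+m\ll d$, then $w_{\rm M}=q_{\alpha/2}$ and $q_\alpha\le w_{\rm S}\le q_{\alpha/2}$.
\item[(ii)] If $\sqrt{d\log d}\ll n\ll d\ll m$, then $w_{\rm M}=q_\alpha$ and $w_{\rm S}=0$.
\item[(iii)] If $n\gg d$, then $w_{\rm M}=w_{\rm S}=0$.
\end{enumerate}
\end{theorem}

For $\alpha=0.1$, the three values of $w_{\rm M}$ are $1.96$, $1.64$ and $0$. In regime (ii), no method valid under (M) is shorter than the plain conformal interval, and a valid method matches it. Part (iii) is a routine consequence of uniform convergence, included to complete the picture. Exactness of $\hat f$ only strengthens the lower bounds, and the upper bounds persist whenever
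\[
e^2:=\E\big(\hat f(X)-f_\star(X)\big)^2\to0 .
\]

\subsection{A Certificate from Few Labels}\label{sec:cert}

Our procedures bound the correlation between the error $f_\star-\hat f$ and a bounded function of the residual. Put $\lambda=6/\beta$ and assume $n\ge16\lambda$. We use a pool of $N$ inputs, of which the first $n$ are labelled, and set
\[
N=\min\Big\{n+m,\ n+\big\lfloor n\sqrt{d/\log n}\big\rfloor\Big\},\qquad
s=\Big\lceil\frac{16\lambda N}{n}\Big\rceil,\qquad
\delta^2=\frac dN+\frac{N\log n}{n^2}.
\]
Then
\begin{equation}\label{eq:delta}
\frac{\sqrt d}{n}\le\delta^2\le\frac d{n+m}+\frac{2\sqrt{d\log n}+\log n}{n}.
\end{equation}
On $\R^N$ we write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Let $\psi$ denote clipping to $[-1,1]$. Fix a scale function $t(x)>0$ and a transform $\phi:\R\to[-1,1]$, and define
\[
R=\frac{Y-\hat f(X)}{t(X)},\qquad g_\theta=\frac{f_\theta-\hat f}{t},\qquad z_i=\phi(R_i),\qquad \bar z(x)=\E[\phi(R)\mid X=x].
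\]
We identify a function of $x$ with its vector of values on the pool. Let $H$ be the orthogonal projector onto the span of all the $g_\theta$. Its rank is at most $D=d+1$.

Let $u^\theta$ be the vector $g_\theta$ clipped at its $s$-th largest absolute entry, and let $v^\theta=(I-H)u^\theta$. The certificate combines two statistics:
\begin{gather*}
\hat Q=\frac{N-1}{n(n-1)}\sum_{i\ne j\le n}H_{ij}z_iz_j,\qquad
\hat M(\theta)=\sup_{a\in\R}\frac1n\sum_{i\le n}\Big\{2z_i\psi(av_i^\theta)-\psi(av_i^\theta)^2\Big\},\\
\hat A(\theta)=4\hat Q_++4\hat M(\theta)+\frac{8D}N+\frac{40\lambda\sqrt D}n,\qquad \hat A=\sup_\theta\hat A(\theta).
\end{gather*}

\begin{proposition}\label{prop:cert}
Let $(X,Y)$ have any distribution. For each fixed $\theta$, with probability at least $1-3/\lambda$,
\[
\langle u^\theta,\bar z\rangle\le\|u^\theta\|\,\hat A(\theta)^{1/2}.
\]
Moreover, $\E\hat A\le C\{\E\bar z(X)^2+\lambda\delta^2\}$ for a universal constant $C$.
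\end{proposition}

The statistic $\hat Q$ detects correlation with the model space. This is not enough for an arbitrary design. The error may be enormous on about $N/n$ inputs that the labels miss, and its remaining part may then be almost orthogonal to the model space. However, clipping changes at most $s$ entries, so $v^\theta$ is a combination of $s$ columns of $I-H$. Searching all such combinations costs about $s\log n$ labels. With $N$ of order $d$, this is affordable as soon as $n^2\gg d\log n$.

\subsection{Auditing a Black-Box Interval}

Let $\Gamma(x)=[\hat f(x)-t(x),\hat f(x)+t(x)]$ be any bounded, non-degenerate interval constructed independently of $\mathcal D$. Take $\phi(r)=\operatorname{sign}(r)\one\{|r|>1\}$, so that $\bar z(x)$ is the conditional probability of missing above minus that of missing below. Define
\[
\hat\pi=\frac1n\sum_{i\le n}\one\{|R_i|>1\},\qquad
\hat\sigma^2=\frac1n\sum_{i\le n}R_i^2,\qquad
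\hat\alpha=\hat\pi+\hat\sigma\sqrt{8\hat A}+\frac sN+2\sqrt{\frac\lambda n}.
\]

\begin{theorem}\label{thm:audit}
Under \textup{(M)}, with probability at least $1-\beta$,
\[
\mu\{x:f_\star(x)\notin\Gamma(x)\}\le\hat\alpha
\qquad\text{and}\qquad
\#\{i\le N:f_\star(X_i)\notin\Gamma(X_i)\}\le N\hat\alpha .
\]
Moreover, if $\sigma^2=\E R^2$ is finite and $\Delta^2=\E\bar z(X)^2$, then
\[
\E\big|\hat\alpha-\P(Y\notin\Gamma(X))\big|\le C_\beta(1+\sigma)(\Delta+\delta).
\]
\end{theorem}

The validity statement involves no moments and no condition on the interval. The second statement says that the factor two disappears when the interval misses equally often on both sides. This is so for an accurate center and symmetric noise. It is also so for skewed noise when the endpoints are accurate equal-tailed conditional quantiles, as in conformalized quantile regression \citep{cqr}.

\section{Shrinking Confidence Sets for the Model Parameter}

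An arbitrary design may have no moments, so we measure size on the scale of the noise:
\[
\rho(f,f')^2=\E\min\{(f(X)-f'(X))^2,1\},\qquad \rad(\Theta)=\sup_{\theta\in\Theta}\rho(f_\theta,f_\star).
\]

\subsection{Construction}

Fix $K\ge1$. In Section~\ref{sec:cert}, take $t\equiv K$ and $\phi=\psi$. With $\hat\pi$ as above, let
\[
k=\min\{N,\ s+\lfloor8N\hat\pi\rfloor\},\qquad
\hat\tau=\frac8n\sum_{i\le n}R_i^2\one\{|R_i|>1\}+\frac kN .
\]
Let $T(\theta)$ be $N^{-1}$ times the sum of the $N-k$ smallest values of $(u_i^\theta)^2$. Our region is
\begin{equation}\label{eq:region}
\Theta=\Big\{\theta:\ T(\theta)^2\le4\hat A(\theta)\|u^\theta\|^2\ \text{ and }\ \|u^\theta\|^2\le T(\theta)+\hat\tau\Big\}.
\end{equation}
Membership can be tested in polynomial time, since $\hat M(\theta)$ maximizes a piecewise quadratic function of one variable. The two constraints imply $T(\theta)\le4\hat A+2(\hat A\hat\tau)^{1/2}$. As $k\ge s$, every $\theta\in\Theta$ therefore satisfies
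\begin{equation}\label{eq:U}
\frac1N\sum_{i\le N}\min\{(f_\theta-\hat f)(X_i)^2,1\}\le U:=K^2\big\{4\hat A+2(\hat A\hat\tau)^{1/2}\big\}+\frac kN .
\end{equation}

\begin{theorem}\label{thm:region}
Under \textup{(S)}, the region \eqref{eq:region} is valid. Let $\gamma\in(0,1)$, write $r=Y-\hat f(X)$, and take $K'\in[K,\infty]$ with $n\P(|r|>K')\le\gamma/2$. Put
\[
A=\E\min\{(f_\star-\hat f)(X)^2,K^2\}+K^2\delta^2,\quad \pi=\P(|r|>K),\quad \tau=\E\big[r^2\one\{K<|r|\le K'\}\big].
\]
Then, with probability at least $1-\gamma$,
\[
U+\rad(\Theta)^2\le C_{\beta,\gamma}\Big\{A+\sqrt{A\tau}+\pi+\frac dN\log\Big(2+\frac Nd\Big)\Big\}.
\]
In particular, the right side is at most a constant depending on $\beta,\gamma$ times
\begin{enumerate}
\item[(a)] $e^2+\delta^2\log n$, if $\P(|\xi|>y)\le2\exp(-y^2/2)$ for all $y>0$ and $K^2=16\log n$;
\item[(b)] $e+\delta^{2/3}$, if $\E\xi^2\le1$, $e\le1$, $\delta\le1$ and $K=\delta^{-1/3}$.
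\end{enumerate}
\end{theorem}

For regular designs, the same region is small in the usual norm, with no moment condition on the noise.

\begin{proposition}\label{prop:subg}
Assume \textup{(S)}, and that $f_\theta(X)$ has sub-Gaussian norm at most $\kappa_0\|f_\theta\|_{L^2(\mu)}$ for all $\theta$. There are $c,C>0$, depending only on $\kappa_0,\beta,\gamma$, such that if $\delta\le c$ and $\pi\le c$, then with probability at least $1-\gamma$,
\[
\sup_{\theta\in\Theta}\|f_\theta-f_\star\|_{L^2(\mu)}^2\le C(e^2+K^2\delta^2).
\]
\end{proposition}

\subsection{Minimax Radius}

Let $r_{\rm S}(P_0)$ be the infimum of the numbers $r$ such that some region, valid under (S), has radius at most $r$ with probability at least $3/4$ on every instance of the $P_0$-benchmark. Define $r_{\rm M}(P_0)$ in the same way under (M).

\begin{theorem}\label{thm:minimax}
Let $P_0=\mathcal N(0,1)$, $n\ge2$, and let $d$ exceed a universal constant. Then
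\[
c\min\Big\{1,\frac{\sqrt d}n+\frac d{n+m}\Big\}\le r_{\rm S}^2\le C_\beta\Big(\frac{\sqrt d}n+\frac d{n+m}\Big)\log^2n,
\qquad
r_{\rm M}^2\ge c\min\Big\{1,\frac dn\Big\}.
\]
\end{theorem}

Thus symmetric noise and median-zero noise, which \citep{ccr} treat alike, differ by a factor of about $\sqrt d$ in the number of labels they require.

\subsection{Heavy Tails}

Say that $P_0$ has \emph{tail index} $\nu>0$ if it has a symmetric density $p$ such that $\log p$ is Lipschitz and $p(y)\asymp(1+|y|)^{-1-\nu}$. The Cauchy, Voigt and slash laws have index $1$. Let $\kappa(P_0)$ be the infimum of the exponents $\kappa$ such that $r_{\rm S}(P_0)\to0$ when $n=\lceil d^\kappa\rceil$ and unlabelled inputs are unlimited.

\begin{theorem}\label{thm:tails}
Let $P_0$ have tail index $\nu$. Then $\kappa(P_0)=1/2$ if and only if $\nu\ge2$. More precisely:
\begin{enumerate}
\item[(a)] If $\nu<2$, there is $c>0$ such that $r_{\rm S}(P_0)\ge c$ for all large $d$ and all $n\le d^{1/2+c}$, even when $\mu$ is known.
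\item[(b)] If $\nu>4/3$, then $\kappa(P_0)\le\max\{1/2,\ \nu/(4\nu-4)\}$.
\end{enumerate}
\end{theorem}

Neither the assumption (S) nor the bounded metric $\rho$ refers to a moment, so the threshold at $\nu=2$ may be surprising. Its origin is algebraic. A Hadamard matrix becomes a matrix of much lower rank after a few entries in each row are changed \citep{aw}. A small linear model can therefore imitate many orthogonal sign patterns, at the price of rare large values. Noise with index below $2$ can hide these values.

\section{Related Work}

\paragraph{Conformal prediction}
Medarametla and Cand\`es \citep{mc} prove that predictive coverage at level $\alpha/2$ implies coverage of the conditional median at level $\alpha$. They also prove that a distribution-free median interval at level $\alpha$ must be predictive at level $\alpha$ when the design is nonatomic. Theorem~\ref{thm:stairs} shows that each end of this sandwich is exactly optimal for linear models, and locates the transition. Einbinder et al.\ \citep{einbinder} derive nominal clean-label coverage from structural assumptions, whereas our audit certifies it from data. Lee and Barber \citep{lb} obtain vanishing intervals when the inputs take $o(n^2)$ values. Our results replace support size by linear dimension.

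\paragraph{Confidence regions}
Finite-sample regions under (M) or (S) appear in \citep{sps,coudin,rii}, and honest regions based on sample splitting in \citep{tk}. The $\sqrt d$ scale and quadratic statistics such as $\hat Q$ are classical in signal detection and adaptive confidence sets \citep{itv,nvdg,dicker,vg}, as is their combination with a search over sparse alternatives. Kong and Valiant \citep{kv} estimate the explained variance from $O(\sqrt d)$ labels, and note that unlabelled data can supply the covariance. These regression results assume regular designs, with Gaussian-type or fourth-moment conditions, and moments for the noise. Our coverage guarantees assume none of this, and our upper bounds hold for all designs. The sparse search plays a different role here: the signal is dense, and the search removes its unseen large values.

\paragraph{Lower bounds}
The collision argument in Lemma~\ref{lem:hidden}(a) follows \citep{mc,lb}. Part (b) adapts the determinant argument of M\"uller, Luo and Barber \citep{mlb}; see also \citep{kv}. Part (c) is a second-moment calculation familiar from phase retrieval \citep{mm}. Non-rigidity of Hadamard matrices, and its proof by polynomial interpolation, are due to Alman and Williams \citep{aw}. We prove a variant with control on the size of the altered entries. We know of no earlier use of non-rigidity to bound the size of confidence sets.

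\section{Applications}

\subsection{Voting with a Certified Threshold}
By Theorem~\ref{thm:audit}, the set
\[
\Big\{\theta:\ \sum_{i\le N}\one\{f_\theta(X_i)\in\Gamma(X_i)\}\ge N(1-\hat\alpha)\Big\}
\]
is valid under (M). This is the voting region of \texttt{CCR}, with the same mixed-integer linear representation. Suppose $\Gamma$ has predictive miscoverage $\alpha$, $\sigma$ is bounded, and $\Delta+\delta\to0$. The required fraction of votes then tends to $1-\alpha$, as under the postulate of \citep{ccr}, which is no longer needed.

\subsection{Hypothesis Testing}
Reject linearity when the region \eqref{eq:region} is empty. This test has level $\beta$ under (S). The size bound of Theorem~\ref{thm:region} does not use the linearity of $f_\star$. The test therefore rejects with probability at least $1-\gamma$ whenever $\inf_\theta\rho(f_\theta,f_\star)^2$ exceeds that bound. With finite variance, a consistent predictor and $m\gg d$, any fixed departure from linearity is detected from $n\gg\sqrt{d\log d}$ labels. Without unlabelled inputs, the linear model cannot be falsified at Gaussian designs when $n\ll d$ \citep{mlb}.

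\paragraph{Conclusion}
Under median-zero noise, conformal prediction is optimal until the number of labels reaches the dimension, and about $\sqrt d$ labels remove its factor two. Under symmetric noise with finite variance, the same number of labels takes us below the noise level.

\begin{thebibliography}{99}\small
\bibitem{aw} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. \emph{STOC}, 2017.
\bibitem{bbl} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 2005.
\bibitem{coudin} E.~Coudin and J.-M.~Dufour. Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. \emph{Econom. J.}, 2009.
\bibitem{sps} B.~C.~Cs\'aji, M.~C.~Campi and E.~Weyer. Sign-perturbed sums. \emph{IEEE Trans. Signal Process.}, 2015.
\bibitem{dicker} L.~H.~Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 2014.
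\bibitem{einbinder} B.-S.~Einbinder, S.~Feldman, S.~Bates, A.~N.~Angelopoulos, A.~Gendler and Y.~Romano. Label noise robustness of conformal prediction. arXiv:2209.14295.
\bibitem{rii} C.~Guille-Escuret and E.~Ndiaye. Finite sample confidence regions for linear regression parameters using arbitrary predictors. arXiv:2401.15254.
\bibitem{ccr} C.~Guille-Escuret and E.~Ndiaye. From conformal predictions to confidence regions. arXiv:2405.18601.
\bibitem{itv} Y.~Ingster, A.~Tsybakov and N.~Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 2010.
\bibitem{kv} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem{lb} Y.~Lee and R.~F.~Barber. Distribution-free inference for regression: discrete, continuous, and in between. \emph{NeurIPS}, 2021.
\bibitem{mc} D.~Medarametla and E.~Cand\`es. Distribution-free conditional median inference. \emph{Electron. J. Stat.}, 2021.
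\bibitem{mm} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.}, 2019.
\bibitem{mlb} M.~M.~M\"uller, Y.~Luo and R.~F.~Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.
\bibitem{nvdg} R.~Nickl and S.~van de Geer. Confidence sets in sparse regression. \emph{Ann. Statist.}, 2013.
\bibitem{cqr} Y.~Romano, E.~Patterson and E.~Cand\`es. Conformalized quantile regression. \emph{NeurIPS}, 2019.
\bibitem{tk} K.~Takatsu and A.~K.~Kuchibhotla. Honest inference for stochastic optimization. arXiv:2501.07772.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{vg} N.~Verzelen and E.~Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 2018.
\end{thebibliography}

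\appendix

\section{Limitations}

The first transition in Theorem~\ref{thm:stairs} is located up to a factor $\sqrt{\log d}$, and the exact constants concern Gaussian noise and $b=1/2$. We do not determine $w_{\rm S}$ in regime (i), nor $\kappa(P_0)$ when $\nu<2$. We know no polynomial-time method to compute the supremum $\hat A$ or to optimize over $\Theta$. The numerical constants come from Chebyshev's inequality and are conservative. We report no experiments.

\section{Proofs}\label{app:proofs}

We use the following standard facts \citep{bbl,vershynin}. Let $\mathcal C$ be a class of sets with VC dimension at most $v$, where $v\ge1$, and let $P_N$ be the empirical measure of $N$ draws from $P$. Then
\begin{equation}\label{eq:vc1}
\E\sup_{E\in\mathcal C}|P_N(E)-P(E)|\le C\sqrt{v/N},
\end{equation}
and, with probability at least $1-\gamma$, all $E\in\mathcal C$ satisfy
\begin{equation}\label{eq:vc2}
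P(E)\le2P_N(E)+C\{v\log(2+N/v)+\log(1/\gamma)\}/N .
\end{equation}
The sets $\{f\ge0\}$, for $f$ in an affine space of functions of dimension $v$, have VC dimension at most $v$. The same holds for the sets $\{f>0\}$. A union or intersection of two such sets ranges over a class of dimension $O(v)$.

Our statistics do not depend on the order of the observations. We may therefore draw $N$ labelled pairs and reveal the labels on an independent, uniformly random $n$-subset $\mathcal I$. We use this description when convenient. Note that $s\le N$, $s/N\le17\lambda/n$ and $\delta^2\ge1/n$.

\subsection{The certificate}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Write $u=u^\theta$.

\emph{Step 1: the model space.} Condition on the $N$ pairs. Then $\hat Q$ is the average of $h_{ij}=(N-1)H_{ij}z_iz_j$ over pairs of distinct indices in $\mathcal I$. Its mean is
\[
Q=\|Hz\|^2-N^{-1}\sum_iH_{ii}z_i^2 .
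\]
Let $\zeta_l$ be the covariance of $h$ at two random pairs with $l$ indices in common. Then
\[
\operatorname{Var}\hat Q=\tbinom n2^{-1}\Big\{\zeta_2+2(n-2)\zeta_1+\tbinom{n-2}2\zeta_0\Big\}.
\]
Let $\omega=\{\zeta_2+(N-2)\zeta_1\}/(N-1)\ge0$ be the variance of the row means of $h$. Since $\zeta_1\le\zeta_2$, we have $\zeta_1\le\omega$. The displayed variance vanishes for $n=N$, so $\binom{N-2}2\zeta_0=\zeta_2-2(N-1)\omega\le\zeta_2$. Hence $\operatorname{Var}\hat Q\le8\zeta_2/n^2+4\omega/n$.

Now $\zeta_2\le\sum_{i,j}H_{ij}^2\le D$. The $i$-th row mean is $z_i\{(Hz)_i-H_{ii}z_i\}$, so $\omega\le2F$, where $F=\|Hz\|^2+D/N$. Thus
\begin{equation}\label{eq:var}
\operatorname{Var}\hat Q\le8D/n^2+8F/n .
\end{equation}
By Chebyshev's inequality, with probability at least $1-1/\lambda$,
\[
Q-\hat Q\le\sqrt{8\lambda D}/n+\sqrt{8\lambda F/n}\le F/2+5\lambda\sqrt D/n .
\]
Since $F\le Q+2D/N$, this gives $\|Hz\|^2\le2\hat Q+4D/N+10\lambda\sqrt D/n$.

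\emph{Step 2: the clipped entries.} Keep the same conditioning. Let $v$ be the orthogonal projection of $z$ onto the span of $v^\theta$, and put $b_i=2z_i\psi(v_i)-\psi(v_i)^2$. As $|z_i|\le1$, we have $b_i\ge2z_iv_i-v_i^2$, so the pool mean of $b$ is at least $\|v\|^2$. Also $|b_i|\le3|v_i|$, so its mean over $\mathcal I$ has variance at most $9\|v\|^2/n$. With probability at least $1-1/\lambda$,
\[
\hat M(\theta)\ge\|v\|^2-3\|v\|\sqrt{\lambda/n}\ge\|v\|^2/2-9\lambda/(2n).
\]

\emph{Step 3: combination.} By the Cauchy--Schwarz inequality,
\[
\langle u,z\rangle=\langle Hu,Hz\rangle+\langle v^\theta,v\rangle\le\|u\|\big(\|Hz\|^2+\|v\|^2\big)^{1/2}.
\]
Given the inputs, $\langle u,\bar z-z\rangle$ is centered with variance at most $\|u\|^2/N$. It is therefore at most $\|u\|\sqrt{\lambda/N}$ with probability at least $1-1/\lambda$. On the three events, $2(\|Hz\|^2+\|v\|^2+\lambda/N)\le\hat A(\theta)$, which proves the first claim.

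\emph{Step 4: size.} We have $\E\|Hz\|^2\le\E\bar z(X)^2+D/N$. With \eqref{eq:var} and \eqref{eq:delta}, this yields $\E\hat Q_+\le C\{\E\bar z(X)^2+\delta^2\}$.

Now condition on the inputs. Since $(I-H)g_\theta=0$, every vector $av^\theta$ lies in one of the spaces $V_S=(I-H)\R^S$ with $|S|=s$. There are at most $(eN/s)^s\le n^s$ of them, where $e$ is here Euler's number. For $v\in V_S$, replace $\psi(v_i)$ by $w_i=\lfloor n\psi(v_i)\rfloor/n$. This changes each summand of $\hat M$ by at most $4/n$. The vector $(w_i)_{i\le n}$ is determined by the $2n^2$ inequalities $v_i\ge j/n$, with $i\le n$ and $-n<j\le n$. By Sauer's lemma it takes at most $(2n^2+1)^s$ values on $V_S$, hence at most $n^{4s}$ values in all.

For a fixed $w$,
\[
\sum_{i\le n}(2z_iw_i-w_i^2)\le2\sum_{i\le n}\bar z(X_i)^2+Z_w,\qquad
Z_w=\sum_{i\le n}\big\{2(z_i-\bar z(X_i))w_i-w_i^2/2\big\}.
\]
Hoeffding's lemma gives $\E\exp(Z_w/4)\le1$, so $\E\max_wZ_w\le16s\log n$. Therefore
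\[
\E\sup_\theta\hat M(\theta)\le2\E\bar z(X)^2+(16s\log n+4)/n\le2\E\bar z(X)^2+C\lambda\delta^2 .\qedhere
\]
\end{proof}

The next lemma transfers information about tails from the labels to the pool.

\begin{lemma}\label{lem:transfer}
Let $c_1,\dots,c_N\ge0$ be permutation-equivariant functions of the pool inputs. Let $E$ be a set of pairs with $\P((X_i,Y_i)\in E\mid X_i)\ge1/4$ whenever $c_i>0$. With probability at least $1-1/\lambda$, either $\sum_ic_i<s\max_ic_i$ or
\[
\frac1N\sum_{i\le N}c_i\le\frac8n\sum_{i\le n}c_i\one\{(X_i,Y_i)\in E\}.
\]
\end{lemma}

\begin{proof}
Condition on the inputs, and suppose $\sum c_i\ge s\max c_i>0$. Thin the events to obtain independent Bernoulli$(1/4)$ variables $B_i\le\one\{(X_i,Y_i)\in E\}$ for the indices with $c_i>0$. The variables $J_i=B_i\one\{i\in\mathcal I\}$ have mean $p=n/(4N)$ and nonpositive covariances. By Chebyshev's inequality,
\[
\P\Big(\sum c_iJ_i<\frac p2\sum c_i\Big)\le\frac{4\max c_i}{p\sum c_i}\le\frac{16N}{ns}\le\frac1\lambda.\qedhere
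\]
\end{proof}

\subsection{Coverage and size}

In this subsection $g=g_{\theta_\star}$ and $u=u^{\theta_\star}$. Under (M), we have $\P(|R|\ge|g(X)|\mid X)\ge1/2$. At least $s$ entries of $u$ have maximal absolute value.

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
Let $p_\pm=\P(\pm R_i>1\mid X_i)$. We claim that
\[
\one\{|u_i|>1\}\le p_+(1+u_i)+p_-(1-u_i).
\]
If $|u_i|\le1$, the right side is nonnegative. If $u_i>1$, then $g(X_i)>1$, so $p_+\ge1/2$ by (M). Using $p_-\le1-p_+$, the right side is then at least $1+u_i(2p_+-1)\ge1$. The case $u_i<-1$ is symmetric. Since $u$ and $g$ differ in at most $s$ entries,
\[
\frac1N\#\{i\le N:|g(X_i)|>1\}\le\frac sN+\frac1N\sum_{i\le N}\P(|R_i|>1\mid X_i)+\langle u,\bar z\rangle .
\]
Lemma~\ref{lem:transfer} with $c_i=u_i^2$ and $E=\{|R|\ge|g(X)|\}$ gives $\|u\|^2\le8\hat\sigma^2$. Proposition~\ref{prop:cert} then bounds the last term by $\hat\sigma(8\hat A)^{1/2}$.

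The middle term minus $\hat\pi$ is centered with variance at most $1/n$. So is the left side minus $\mu\{|g|>1\}$. By Chebyshev's inequality, each difference is at most $\sqrt{\lambda/n}$ in absolute value, except with probability $1/\lambda$. The total failure probability is at most $6/\lambda=\beta$.

Finally, $\E[\hat\sigma\hat A^{1/2}]\le\sigma(\E\hat A)^{1/2}\le C_\beta\sigma(\Delta+\delta)$. The other terms of $\hat\alpha-\P(Y\notin\Gamma(X))$ have expected absolute value at most $C_\beta/\sqrt n\le C_\beta\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
By symmetry,
\[
\bar z(X)=\E\Big[\tfrac12\psi\big(g(X)+\xi/K\big)+\tfrac12\psi\big(g(X)-\xi/K\big)\,\Big|\,X\Big].
\]
The integrand lies between $0$ and $\psi(g(X))$. It equals $g(X)$ when $W:=|g(X)|+|\xi|/K\le1$.

\emph{Validity.} Let $\mathcal O=\{i:\P(W_i>1\mid X_i)>1/2\}$. Given $X$ and $|\xi|$, we have $|R|=W$ with probability at least $1/2$. Hence $\P(|R_i|>1\mid X_i)\ge1/4$ on $\mathcal O$, and Lemma~\ref{lem:transfer} with $c_i=\one\{i\in\mathcal O\}$ gives $|\mathcal O|\le k$. We have $u_i\bar z(X_i)\ge0$ for all $i$, and $u_i\bar z(X_i)\ge u_i^2/2$ outside $\mathcal O$. Thus $T(\theta_\star)\le2\langle u,\bar z\rangle$, and Proposition~\ref{prop:cert} gives the first constraint in \eqref{eq:region}.

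Next apply Lemma~\ref{lem:transfer} with $c_i=u_i^2\one\{|u_i|>1\}$ and $E=\{|R|\ge|g(X)|\}$. Either all $c_i$ vanish or at least $s$ of them are maximal, so the inequality of the lemma holds. Since $\|u\|^2-T(\theta_\star)\le N^{-1}\sum c_i+k/N$, the second constraint follows. The failure probability is at most $5/\lambda\le\beta$.

\emph{Size.} Since $|\bar z|\le|\psi(g)|$, Proposition~\ref{prop:cert} gives $K^2\E\hat A\le C_\beta A$. With probability at least $1-\gamma/2$, no labelled residual exceeds $K'$ in absolute value. Together with Markov's inequality, this shows that, with probability at least $1-3\gamma/4$,
\[
K^2\hat A\le CA,\qquad K^2\hat\tau\le C(\tau+A),\qquad k/N\le C(\pi+A).
\]
Here we used $K^2\pi$ only through the empirical bound $\hat\pi\le n^{-1}\sum_iR_i^2\one\{|R_i|>1\}$. Hence $U\le C(A+\sqrt{A\tau}+\pi)$.

Apply \eqref{eq:vc2} to the sets $\{|f_\theta-\hat f|>y\}$ and integrate against $2y\,dy$ on $[0,1]$. By \eqref{eq:U}, with probability at least $1-\gamma/4$, every $\theta\in\Theta$ satisfies
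\[
\rho(f_\theta,\hat f)^2\le2U+C(d/N)\log(2+N/d).
\]
The triangle inequality and $\rho(\hat f,f_\star)^2\le A$ conclude the general bound.

For (a), take $K'=\infty$ and use $r^2\one\{|r|>K\}\le4(f_\star-\hat f)(X)^2+4\xi^2\one\{|\xi|>K/2\}$. This gives $\pi\le\tau\le4e^2+C/n$, and we also have $N/d\le2n$. For (b), take $K'=\infty$ and use $A\le e^2+\delta^{4/3}$, $\tau\le4$, $\pi\le4\delta^{2/3}$ and $d/N\le\delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subg}]
Write $\Delta_\theta=\|f_\theta-f_\star\|_{L^2(\mu)}$. Since $\delta\le c$, both $N/d$ and $n$ are large. By the Paley--Zygmund inequality and \eqref{eq:vc1}, there is $c_1=c_1(\kappa_0)>0$ such that, with high probability, every $\theta$ has $|f_\theta-f_\star|\ge\Delta_\theta/2$ on at least $c_1N$ pool inputs. For sub-Gaussian designs and $N\ge C(\kappa_0,\gamma)d$, we also have $\|f_\theta-f_\star\|\le2\Delta_\theta$ for all $\theta$, except with probability $\gamma/4$ \citep[Section 4.7]{vershynin}. Markov's inequality gives $\|f_\star-\hat f\|\le C_1e$, $k\le c_1N/4$ and $K^2\hat A\le C(e^2+K^2\delta^2)$. The constants can be chosen so that all of this holds with probability at least $1-\gamma$.

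Suppose $\theta\in\Theta$ and $\Delta_\theta>8C_1e/\sqrt{c_1}$. At most $c_1N/4$ inputs have $|f_\star-\hat f|>\Delta_\theta/4$. Hence $K^2T(\theta)\ge c_1\Delta_\theta^2/32$, while $K\|u^\theta\|\le3\Delta_\theta$. The first constraint in \eqref{eq:region} now gives $\Delta_\theta^2\le CK^2\hat A$.
\end{proof}

\subsection{Three hidden signals}

Let $(V,Y')$ be a pair with $Y'\sim P_0$, such that $V$ is a conditional median of $Y'$ given $V$. For a design $\mu$, let $\P_0$ be the law of $(\mathcal D,X,V)$, where $\mathcal D$ comes from the $P_0$-benchmark with $\theta_\star=0$, and $X\sim\mu$ and $V$ are independent of $\mathcal D$ and of each other. Given a random model with parameter $\theta$, let $\P_1$ be the law of $(\mathcal D,X,f_\theta(X))$. The predictor is $\hat f=0$ in both cases.

\begin{lemma}\label{lem:hidden}
In each case below there is a random model satisfying \textup{(M)} with the stated bound. In \textup{(a)} and \textup{(b)} it satisfies \textup{(S)} if $V=Y'$.
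\begin{enumerate}
\item[(a)] If $\mu$ is uniform on the standard basis, then $\TV(\P_0,\P_1)\le(n+1)^2/d$.
\item[(b)] If $\mu=\mathcal N(0,I_d)$, then $\TV(\P_0,\P_1)\le C\sqrt{(n+m+1)/d}$.
\item[(c)] If $\mu=\mathcal N(0,I_d)$ and $V=Y'\sim\mathcal N(0,1)$, then $\TV(\P_0,\P_1)\le C\sqrt{(n+1)/d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw the coordinates $\theta_j$ independently from the law of $V$. At the $j$-th basis vector, draw $Y$ from the law of $Y'$ given $V=\theta_j$. The two laws agree when the labelled inputs and the test input are all distinct.

(b) Let $l=n+m+1$, which we may assume is at most $d/4$. Draw $v$ uniformly on the unit sphere and fix $\varepsilon\in(0,1]$. Consider the model
\[
X=(I-vv^\top)Z+\varepsilon Vv,\qquad Y=Y',\qquad\theta=v/\varepsilon,
\]
where $Z\sim\mathcal N(0,I_d)$ is independent of $(V,Y')$. Then $f_\theta(X)=V$ and (M) holds.

Condition on the $l$ copies of $(V,Y')$. The $l\times d$ input matrix is invariant under right rotations, as is a standard Gaussian matrix. Their total variation distance therefore equals that of their Gram matrices. These are $W_{d-1}+\varepsilon^2\mathbf V\mathbf V^\top$ and $W_d$, where $W_j$ is an $l\times l$ Wishart matrix with $j$ degrees of freedom. By continuity of translation in $L^1$ and dominated convergence, the shift contributes arbitrarily little as $\varepsilon\to0$.

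The density of $W_{d-1}$ relative to $W_d$ is proportional to $\det^{-1/2}$. Also $\det W_d$ is a product of independent variables $\chi^2_{d-j}$, $0\le j<l$. By Jensen's inequality, the second moment of the density ratio is at most
\[
\E[(\det W_d)^{-1}]\,\E[\det W_d]=\frac{d(d-1)}{(d-l)(d-l-1)}\le1+Cl/d .
\]

(c) Draw $\theta$ uniformly on the unit sphere and let $Y=\varsigma\,\theta^\top X$, with a fresh random sign $\varsigma$ for each observation. The noise is zero with probability $1/2$, so (M) holds. The unlabelled inputs carry no information. Replacing $\theta$ by $-\theta$ leaves the law of $\mathcal D$ unchanged, so we may replace $f_\theta(X)$ by the label of $X$. It remains to compare $l=n+1\le d/4$ labelled pairs with pure noise.

First take $Y=\varsigma(\varrho\,\theta^\top X+\sqrt{1-\varrho^2}\,G)$ with $\varrho<1$. By Mehler's formula, the one-sample likelihood ratios for $\theta$ and $\theta'$ have inner product $\{1-\varrho^4(\theta^\top\theta')^2\}^{-1}$. For independent draws, $1-(\theta^\top\theta')^2$ has law $\mathrm{Beta}((d-1)/2,1/2)$. The second moment of the mixture likelihood ratio is thus at most
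\[
\E\{1-(\theta^\top\theta')^2\}^{-l}=\prod_{j=1}^l\frac{d-2j}{d-2j-1}\le1+Cl/d .
\]
Let $\varrho\to1$, and use lower semicontinuity of total variation under weak convergence.
\end{proof}

\subsection{Optimal length}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
\emph{Lower bounds.} Suppose $w$ is attainable and $\TV(\P_0,\P_1)\to0$ in Lemma~\ref{lem:hidden}. Validity gives $\P_0(V\notin\Gamma(X))\le\alpha+o(1)$. Under $\P_0$, the variable $V$ is independent of $\Gamma(X)$, whose length is at most $2w$ with probability $1-o(1)$. Hence
\begin{equation}\label{eq:miss}
\inf\{\P(V\notin I):I\text{ an interval of length at most }2w\}\le\alpha .
\end{equation}
Taking $V=Y'$ gives $w\ge q_\alpha$. By parts (a) and (b) of the lemma, this bounds $w_{\rm S}$ in regime (i). By part (c), it bounds $w_{\rm M}$ in regime (ii).

For $w_{\rm M}$ in regime (i), let $V$ have the law of $G$ given $|G|\ge q_{1/2}$. With probability $1/2$ set $Y'=V$. Otherwise, draw $Y'$ from the law of $G$ given $|G|<q_{1/2}$. Then $Y'\sim\mathcal N(0,1)$, and $V$ is a conditional median. An interval that omits one of $\pm q_{1/2}$ misses $V$ with probability at least $1/2>\alpha$. An interval $I$ that contains both, and has length at most $2w$, misses $V$ with probability $2\P(G\notin I)\ge2\P(|G|>w)$. So \eqref{eq:miss} forces $w\ge q_{\alpha/2}$.

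\emph{Upper bound in (i).} Split conformal prediction at level $\alpha/2$ is valid under (M) \citep{mc,ccr}. Indeed, an interval that misses $f_\star(X)$ also misses $Y$ with conditional probability at least $1/2$. On the benchmark its half-width converges to $q_{\alpha/2}$.

In the remaining cases we return $[\hat f-w,\hat f+w]$ if a test is passed, and $\R$ otherwise. For small $d$ we always return $\R$. Write $\alpha_w=\mu\{|f_\star-\hat f|>w\}$. In regime (ii), $\delta\to0$ by \eqref{eq:delta}.

\emph{Upper bound in (ii) under \textup{(M)}.} Take $w>q_\alpha$, and choose $\beta$ with $\P(|G|>w)<\alpha-\beta$. Audit the interval with $t\equiv w$, and pass if $\hat\alpha\le\alpha-\beta$. By Theorem~\ref{thm:audit}, the miscoverage is at most $\beta+(\alpha-\beta)$. On the benchmark, $\Delta=0$ and $\sigma=1/w$. So $\hat\alpha\to\P(|G|>w)$ in probability, uniformly in the design.

\emph{Upper bound in (ii) under \textup{(S)}.} Take $w\in(0,1]$, $\beta=\alpha/4$ and $K=\delta^{-1/3}$. Pass if $U\le w^2\alpha/4$. If $\alpha_w\le\alpha/2$, the output is valid whatever the test does. If $\alpha_w>\alpha/2$ and the test is passed, then by \eqref{eq:U} either $\theta_\star\notin\Theta$, or at most $N\alpha/4$ pool inputs have $|f_\star-\hat f|>w$. This has probability at most $\alpha/4+4/(N\alpha^2)\le\alpha/2$ for large $N$. On the benchmark, $U\to0$ in probability by Theorem~\ref{thm:region}(b).

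\emph{Upper bound in (iii).} Take $w>0$ and $p_0=\P(G>w)<1/2$, and define
\[
h_\theta(x,y)=\sum_{\varsigma=\pm1}\Big(\one\{\varsigma(y-\hat f(x))>w\}-p_0\Big)\one\{\varsigma(f_\theta-\hat f)(x)>w\}.
\]
Pass if $\sup_\theta n^{-1}\sum_{i\le n}h_\theta(X_i,Y_i)\le(1/2-p_0)\alpha/4$. Under (M), $\E h_{\theta_\star}\ge(1/2-p_0)\alpha_w$. So if $\alpha_w>\alpha/2$, the test is passed with probability $O(1/n)$, which gives validity for large $n$. On the benchmark, $\E h_\theta=0$ for every $\theta$, and the supremum is $O_{\P}(\sqrt{d/n})$ by \eqref{eq:vc1}.

Finally, if $\hat f$ is inexact, all the conditional tail probabilities above change by at most $|\hat f-f_\star|$. The same arguments therefore apply when $e\to0$.
\end{proof}

\subsection{Minimax radius}

We use the following principle. Fix a benchmark instance with $\theta_\star=0$, and compute $\rho$ under its design. Suppose a random admissible model produces data within total variation $0.1$ of that instance, and satisfies $\rho(f_\theta,0)\ge r$ with probability at least $0.9$. Under the random model, a valid region contains a point at distance at least $r$ from $0$ with probability at least $0.65$. This event depends only on the output of the procedure, so it has probability at least $0.55$ on the benchmark instance. Hence the minimax radius is at least $r$.

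\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Theorem~\ref{thm:region}(a) and \eqref{eq:delta}. It is trivial when $n<16\lambda$, since $\rho\le1$.

For the lower bounds, take $V=Y'$ in Lemma~\ref{lem:hidden}. In both experiments, independently replace each observation, with probability $1-\eta$, by the input $0$ and a label drawn from $P_0$. This preserves (M) and (S). In cases (a), (b) and (c), choose respectively
\[
\eta=\min\{1,c\sqrt d/n\},\qquad \eta=\min\{1,cd/(n+m)\},\qquad \eta=\min\{1,cd/n\}.
\]
With probability at least $0.95$, the relevant number of unreplaced observations is at most $20$ times its mean. Conditioning on which observations are replaced, we obtain total variation at most $0.1$ when $c$ is small and $d$ is large.

In case (a), $\rho(f_\theta,0)^2=\eta\,d^{-1}\sum_j\min\{\theta_j^2,1\}\ge c'\eta$ with probability at least $0.9$. In cases (b) and (c), the benchmark design is a diluted Gaussian and $\|\theta\|_2\ge1$, so $\rho(f_\theta,0)^2\ge c'\eta$. The principle gives the bound on $r_{\rm S}$ from (a) and (b), and the bound on $r_{\rm M}$ from (c).
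\end{proof}

Case (a) applies to every $P_0$ with a density, with $c'$ depending on $P_0$. In particular, $\kappa(P_0)\ge1/2$.

\subsection{Heavy tails}

\begin{lemma}\label{lem:rigid}
For each $\epsilon\in(0,1)$ there is $c_0\in(0,1)$ with the following property. For all large $J=4^l$, there are $J\times J$ matrices $\chi$ and $\tilde\chi$ such that:
\begin{itemize}
\item $\chi$ has entries $\pm1$ and orthogonal rows;
\item $\tilde\chi$ has rank at most $J^{1-c_0}$ and entries bounded in absolute value by $2J^{1/2+\epsilon}$;
\item $\chi$ and $\tilde\chi$ differ in at most $J^\epsilon$ entries of each row and of each column.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P$ be the $4\times4$ matrix with all entries $1/4$, and let $\mathsf U=(I-2P)^{\otimes l}$. This matrix is orthogonal with entries $\pm J^{-1/2}$. Let $\mathsf N=P_1+\dots+P_l$, where $P_i$ acts as $P$ on the $i$-th factor. The $P_i$ are commuting projectors. So $\mathsf N$ has eigenvalues $w\in\{0,\dots,l\}$ with multiplicities $J\,\P(\mathrm{Bin}(l,1/4)=w)$, and $\mathsf U$ acts as $(-1)^w$ on the corresponding eigenspace.

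Take $r=\lceil\epsilon'l\rceil$ with $\epsilon'<1/8$. Let $\mathsf p$ be the polynomial of degree at most $2r$ that interpolates $(-1)^w$ at the integers within distance $r$ of $\lfloor l/4\rfloor$. By Hoeffding's inequality,
\[
\operatorname{rank}\{\mathsf U-\mathsf p(\mathsf N)\}\le2J\exp(-2r^2/l)\le J^{1-c_0}.
\]
An entry of $\mathsf N$ vanishes unless its two indices in $\{1,\dots,4\}^l$ are at Hamming distance at most $1$. Hence each row and column of $\mathsf p(\mathsf N)$ has at most $\binom l{2r}4^{2r}\le(6l/r)^{2r}$ nonzero entries. By Lagrange's formula, its operator norm is at most
\[
\max_{0\le w\le l}|\mathsf p(w)|\le\sum_{j=0}^{2r}\frac{l^{2r}}{j!\,(2r-j)!}=\frac{(2l)^{2r}}{(2r)!}\le(3l/r)^{2r}.
\]
Both bounds are at most $J^\epsilon$ if $\epsilon'$ is small and $l$ is large. Take $\chi=\sqrt J\,\mathsf U$ and $\tilde\chi=\sqrt J\{\mathsf U-\mathsf p(\mathsf N)\}$.
\end{proof}

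\begin{proof}[Proof of Theorem~\ref{thm:tails}]
\emph{Part (b).} Fix $K$ and take $K'=Cn^{1/\nu}$ in Theorem~\ref{thm:region}. Then $\tau\le Cn^{(2/\nu-1)_+}\log n$ and $A\le3K^2\sqrt d\log n/n$. If $n=\lceil d^\kappa\rceil$ with $\kappa$ above the stated bound, then $A+A\tau\to0$. Hence $\limsup r_{\rm S}^2\le C_\beta\P(|\xi|>K)$, and we let $K\to\infty$.

\emph{Part (a): the design.} Apply Lemma~\ref{lem:rigid} with $\epsilon=(2-\nu)/8$. Let $J$ be the largest power of $4$ with $J^{2-c_0}\le d$, and put $B=2J^{1/2+\epsilon}$. Draw a block $i$ and a position $x$ uniformly from $\{1,\dots,J\}$. The input lists the values at $x$ of a basis of the row space of $\tilde\chi$, in a group of coordinates reserved for block $i$, and is zero elsewhere. This uses at most $d$ coordinates. A linear model can then equal any element of that row space, separately in each block. We reveal $(i,x)$ to the procedure, which can only help it.

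\emph{The random model.} Choose $h\in(0,1]$ with $p(y\pm h)\le2p(y)$ for all $y$. Independently in each block, draw $\omega=(j,j',\varsigma,\varsigma')$, consisting of two uniform rows and two uniform signs, all independent. The regression function in that block is
\[
f_\omega(x)=\tfrac h2\{\varsigma\tilde\chi_j(x)+\varsigma'\tilde\chi_{j'}(x)\}.
\]
Let $S_\omega$ be the set of positions at which row $j$ or row $j'$ was altered, and put $\eta=2J^{\epsilon-1}$. Then $|S_\omega|\le\eta J$, and $\P(x\in S_\omega)\le\eta$ for every $x$.

Outside $S_\omega$ we have $f_\omega(x)\in\{0,\pm h\}$. Give $Y$ the density $p(y\mp h)$ if $f_\omega(x)=\pm h$, and the density
\[
2p(y)-\tfrac12\{p(y-h)+p(y+h)\}
\]
if $f_\omega(x)=0$. On $S_\omega$, let $Y$ be uniform on $[f_\omega(x)-B,f_\omega(x)+B]$. Each of these laws is symmetric about $f_\omega(x)$, so (S) holds.

With probability at least $1-2/J$, at least half of the blocks have $j\ne j'$. In each such block, orthogonality gives $|f_\omega|=h$ on a fraction at least $1/2-\eta\ge1/4$ of the positions. In that case $\rho(f_\theta,0)^2\ge h^2/8$.

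\emph{The likelihood ratio.} Relative to pure noise, the likelihood ratio within a block is $1+F_\omega+E_\omega$, where
\begin{gather*}
F_\omega(x,y)=\{\varsigma\chi_j(x)+\varsigma'\chi_{j'}(x)\}F_1(y)+\varsigma\varsigma'\chi_j(x)\chi_{j'}(x)F_2(y),\\
F_1(y)=\frac{p(y-h)-p(y+h)}{4p(y)},\qquad F_2(y)=\frac{p(y-h)+p(y+h)}{2p(y)}-1,
\end{gather*}
and $E_\omega$ vanishes outside $S_\omega$. The functions $F_1$, $F_2$ and $F_\omega$ are bounded by $1$ in absolute value, and $F_\omega$ averages to zero over the signs. For each $x$, the function $1+F_\omega(x,\cdot)$ is itself a likelihood ratio, so $\int|E_\omega(x,y)|p(y)\,dy\le2$. Since $|f_\omega|\le B$, the lower bound on $p$ gives
\[
|E_\omega|\le CB^\nu\le\Lambda:=C'J^{1-2\epsilon}.
\]

Let $(\cdot,\cdot)$ be the inner product for uniform $x$ and $y\sim P_0$. For independent $\omega,\omega'$, put $\Omega=(F_\omega+E_\omega,F_{\omega'}+E_{\omega'})$. We bound its four terms.
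\begin{itemize}
\item The term $(F_\omega,F_{\omega'})$ is centered and bounded by $1$. It is a sum of three averages $J^{-1}\sum_x\chi_j(x)b(x)$, where $|b|\le1$ does not depend on $j$, or the same with $j'$. By Parseval's identity, its second moment is at most $9/J$.
\item The terms $(F_\omega,E_{\omega'})$ and $(E_\omega,F_{\omega'})$ are centered and bounded by $2\eta$.
\item We have $|(E_\omega,E_{\omega'})|\le2\Lambda|S_\omega\cap S_{\omega'}|/J$. This is at most $2\Lambda\eta\le C$, and its mean is at most $2\Lambda\eta^2\le C/J$.
\end{itemize}
Thus $|\Omega|\le C$, $\E\Omega\le C/J$ and $\E\Omega^2\le C/J$.

The unlabelled inputs have the same law in both experiments. For $n\le J$, the second moment of the likelihood ratio of the labelled sample is
\[
\E\Big(1+\frac1J\sum_{i=1}^J\Omega_i\Big)^n\le\big(\E\exp(n\Omega/J)\big)^J\le\big(1+Cn/J^2\big)^J\le\exp(Cn/J),
\]
where the $\Omega_i$ are independent copies of $\Omega$. The total variation distance is therefore at most $0.1$ when $n\le c'J$. Since $J\ge d^{1/(2-c_0)}/4$ and $1/(2-c_0)>1/2$, the principle of the previous subsection proves (a).

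Parts (a) and (b), together with $\kappa(P_0)\ge1/2$, give the stated equivalence.
\end{proof}

\end{document}
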